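# A Short Convergence Proof for Sampling-Based Computation of Extensive-Form Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential games often have far too many strategies to enumerate, which makes sampling a natural way to look for their equilibria. Dudík and Gordon showed that a boosting-style algorithm, run on sampled strategy profiles and sampled chance moves, finds an approximate extensive-form correlated equilibrium with high probability. Their analysis presupposes an exact equilibrium of the sampled game and rests on a variant of a relative-entropy bound whose proof is omitted. We give a short, self-contained proof of their theorem, for the same algorithm, with the same constants, and for arbitrary payoff weights. The proof bounds one partition function from above and from below. It needs no equilibrium existence theorem, no minimax theorem and no passage to a limit. Existence of exact equilibria follows as a corollary.

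## 1 INTRODUCTION

Agents who interact over time can often do better by coordinating through a trusted moderator. The *extensive-form correlated equilibrium* (EFCE) [von Stengel and Forges, 2008] describes the advice, given one move at a time, that no agent wants to disregard. Dudík and Gordon [2009] compute approximate EFCEs by repeatedly sampling from a distribution over strategy profiles and reweighting it against the most profitable deviation. Their main result, Theorem 2 of that paper, says that this succeeds with high probability within a number of rounds governed by a relative entropy.

Written out in full, their argument has four parts. First, the sampled game must have an exact equilibrium, or else the number of rounds is undefined. This is left implicit, and can be supplied by the theorem of Nash [1951] or the minimax argument of Hart and Schmeidler [1989]. Second, the analysis of Freund and Schapire [1999] tracks the relative entropy between that equilibrium and each iterate. Third, that analysis must be adapted to steps computed from inexact regrets. This is their Claim 1, whose proof is omitted. Fourth, a union bound controls the sampling errors.

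Related work does not shorten this route. Ortiz et al. [2007] prove convergence of other updates to maximum-entropy correlated equilibria of one-step games. EFCEs can also be found by the ellipsoid method [Huang and von Stengel, 2008] or by no-regret dynamics [Farina et al., 2022], but those guarantees concern different algorithms. We know of no other proof of the theorem of Dudík and Gordon.

In this paper, we keep their union bound and replace the first three parts by two short claims about the partition function. An equilibrium is a single distribution that satisfies *every* non-negative combination of the incentive constraints. To bound the partition function, however, it is enough to satisfy the *one* combination the algorithm has built when it ends, and this takes only a null vector of a matrix for each player. The passage from one combination to all of them, which is where the minimax theorem enters, is never needed. Progress in a round is a single application of the arithmetic–geometric mean inequality, which covers exact and inexact steps alike.

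The ingredients are classical, and our contribution is the way they are combined. The upper bound is the normalizer estimate for AdaBoost [Freund and Schapire, 1997; Schapire and Singer, 1999]. The lower bound uses the Gibbs variational inequality and the product distribution from the existence proofs of Hart and Schmeidler [1989] and Nau and McCardle [1990]; see also Myerson [1997]. Closest in spirit are Papadimitriou [2005] and Jiang and Leyton-Brown [2011], who use that distribution to drive the ellipsoid method. Here it appears only in the analysis.

## 2 DEFINITIONS

Consider a finite extensive-form game with players $n=1,\dots,N$ and nature. A *pure strategy* $s_n\in S_n$ selects an action in every information set of player $n$, and $S=\prod_n S_n$ is the set of *strategy profiles*. A *scenario* $s_{nat}$, drawn from a distribution $p_{nat}$, fixes all moves of nature. A profile and a scenario determine a leaf with utility vector $\mathbf u(s,s_{nat})\in\mathbb R^N$, whose mean over scenarios is $\mathbf u(s)$. The *sequence complexity* $\Gamma$ counts the players' pairs of an information set and an action, so $\ln|S|\le\Gamma$. *Relative entropy* is written $D(p\parallel q)=\mathbb E_p[\ln(p/q)]$.

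### 2.1 EQUILIBRIA

A *causal deviation* of player $n$ [Gordon et al., 2008] is a map $\phi:S_n\to S_n$ specified by an information set $i$, an action $a$ and a strategy $s_n^{dev}$. If $s_n$ selects $a$ at $i$, the map overwrites $s_n$ by $s_n^{dev}$ at $i$ and at the player's information sets below $i$. Otherwise it leaves $s_n$ unchanged. Let $\Phi_n$ be the set of these maps and $\Phi$ the disjoint union of the sets $\Phi_n$. We also include the identity, assigned to any one player. The *regret* for $\phi\in\Phi_n$ is

$$r_\phi(s)=u_n(s_{-n},\phi(s_n))-u_n(s),$$

and $r_{\max}$ is a bound on all $|r_\phi(s)|$. A distribution $p$ on $S$ is an *$\varepsilon$-EFCE* if $\mathbb E_p[r_\phi]\le\varepsilon$ for all $\phi\in\Phi$, and an *EFCE* if this holds with $\varepsilon=0$.

### 2.2 SAMPLED GAMES

Replacing $p_{nat}$ by the empirical distribution of independently drawn scenarios gives the *sampled game*, with utilities $\tilde{\mathbf u}$ and regrets $\tilde{\mathbf r}=(\tilde r_\phi)_{\phi\in\Phi}$. Let $M_{nat}(\gamma,\beta)$ be any number of scenarios for which

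$$|\tilde r_\phi(s)-r_\phi(s)|\le\gamma\quad\text{for all }\phi,s \tag{1}$$

fails with probability at most $\beta$. Given the sampled game, let $M(\gamma,\beta)$ be any number such that, for every distribution $q$ on $S$, the empirical distribution $\tilde q$ of that many independent draws from $q$ violates

$$\bigl|\mathbb E_{\tilde q}[\tilde r_\phi]-\mathbb E_q[\tilde r_\phi]\bigr|\le\gamma\quad\text{for all }\phi \tag{2}$$

with probability at most $\beta$. We need this property only for sampled games that satisfy Eq. (1).

## 3 MAIN ALGORITHM

Fix payoff weights $\mathbf w\in\mathbb R^N$, and let $q_{\mathbf 0}$ be the distribution proportional to $e^{\mathbf w\cdot\tilde{\mathbf u}(s)}$. For $\boldsymbol\lambda\in[0,\infty)^\Phi$, define the *partition function* and its distribution by

$$Z(\boldsymbol\lambda)=\sum_s q_{\mathbf 0}(s)\,e^{-\boldsymbol\lambda\cdot\tilde{\mathbf r}(s)},\qquad q_{\boldsymbol\lambda}(s)=\frac{q_{\mathbf 0}(s)\,e^{-\boldsymbol\lambda\cdot\tilde{\mathbf r}(s)}}{Z(\boldsymbol\lambda)}.$$

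Note that $Z(\mathbf 0)=1$. Fig. 1 gives the algorithm of Dudík and Gordon; our $\eta$ equals their $-\delta^*$. A run counts as a failure if it ends without returning or meets an undefined step.

> **Input:** game, weights $\mathbf w$, precision $\varepsilon>0$, failure probability $\delta\in(0,1)$
>
> Set $\gamma=\varepsilon/3$, $R=r_{\max}+\gamma$ and $\boldsymbol\lambda=\mathbf 0$.
>
> Form the sampled game from $M_{nat}(\gamma,\delta/2)$ scenarios, and fix the number of rounds $T$.
>
> Repeat $T$ times:
> - Let $\tilde q$ be the empirical distribution of $M(\gamma,\delta/(2T))$ independent draws from $q_{\boldsymbol\lambda}$.
> - Let $\phi$ maximize $\mathbb E_{\tilde q}[\tilde r_\phi]$, and call the maximum $r^*$.
> - If $r^*<2\gamma$, return $\tilde q$.
> - Otherwise set $x=(r^*-\gamma)/R$ and increase $\lambda_\phi$ by $\eta=\frac1{2R}\ln\frac{1+x}{1-x}$.

Figure 1: *The algorithm of Dudík and Gordon.*

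Their number of rounds is

$$\bar T=\frac{2R^2\,D(\bar p^*\parallel q_{\mathbf 0})}{\gamma^2},$$

where $\bar p^*$ is the EFCE of the sampled game that maximizes entropy plus expected $\mathbf w\cdot\tilde{\mathbf u}$. Two conventions are needed to read this. Since $\bar T$ depends on the scenarios, it is fixed after they are drawn. It is also rounded up to a positive integer, since otherwise the loop would be empty for a game with all utilities zero.

We work instead with the quantity

$$B=\sup_{\boldsymbol\lambda\ge\mathbf 0}\,\bigl[-\ln Z(\boldsymbol\lambda)\bigr],$$

whose definition does not mention equilibria. The first claim shows that $B$ is finite and no larger than the relative entropy in $\bar T$. The second shows that each update shrinks $Z$.

**Claim 1.** *(a) Every EFCE $p$ of the sampled game satisfies $B\le D(p\parallel q_{\mathbf 0})$. (b) $B\le\ln\bigl(1/\min_s q_{\mathbf 0}(s)\bigr)$.*

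*Proof.* Fix $\boldsymbol\lambda\ge\mathbf 0$. For any distribution $p$, restricting the sum defining $Z$ to the support of $p$ and applying Jensen's inequality gives

$$-\ln Z(\boldsymbol\lambda)\le-\ln\mathbb E_p\Bigl[\frac{q_{\mathbf 0}}{p}\,e^{-\boldsymbol\lambda\cdot\tilde{\mathbf r}}\Bigr]\le D(p\parallel q_{\mathbf 0})+\mathbb E_p[\boldsymbol\lambda\cdot\tilde{\mathbf r}]. \tag{3}$$

This proves (a). Every $p$ has $D(p\parallel q_{\mathbf 0})\le\ln(1/\min_s q_{\mathbf 0}(s))$, so for (b) it suffices to find some $p$, depending on $\boldsymbol\lambda$, with $\mathbb E_p[\boldsymbol\lambda\cdot\tilde{\mathbf r}]=0$.

Take $\kappa>\sum_\phi\lambda_\phi$. Let $P_n$ be the transition matrix on $S_n$ that applies each $\phi\in\Phi_n$ with probability $\lambda_\phi/\kappa$ and otherwise stays put. The rows of $P_n-I$ each sum to zero, so this matrix is singular and $vP_n=v$ for some row vector $v\neq0$. Then $|v|\le|v|P_n$ entrywise. Both sides have the same sum, so they are equal, and normalizing $|v|$ gives a stationary distribution $p_n$.

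Draw $s$ from $p=\prod_n p_n$ and let player $n$ alone take one step of $P_n$. The distribution of the profile is unchanged. Hence the expected change in $\tilde u_n$, which equals $\kappa^{-1}\sum_{\phi\in\Phi_n}\lambda_\phi\mathbb E_p[\tilde r_\phi]$, is zero. Summing over $n$ gives $\mathbb E_p[\boldsymbol\lambda\cdot\tilde{\mathbf r}]=0$. □

**Claim 2.** *Let $R>0$ and $0\le x<1$. Suppose that $|\tilde r_\phi(s)|\le R$ for all $s$ and that $\mathbb E_{q_{\boldsymbol\lambda}}[\tilde r_\phi]\ge xR$. If $\boldsymbol\lambda'$ is obtained by increasing $\lambda_\phi$ by $\eta=\frac1{2R}\ln\frac{1+x}{1-x}$, then $Z(\boldsymbol\lambda')\le\sqrt{1-x^2}\,Z(\boldsymbol\lambda)$.*

*Proof.* Put $y=\tilde r_\phi(s)/R\in[-1,1]$. The arithmetic–geometric mean inequality with weights $(1\pm y)/2$ gives

$$\sqrt{1-x^2}\;e^{-\eta\tilde r_\phi(s)}=(1-x)^{\frac{1+y}2}(1+x)^{\frac{1-y}2}\le1-xy. \tag{4}$$

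Under $q_{\boldsymbol\lambda}$, the left side has mean $\sqrt{1-x^2}\,Z(\boldsymbol\lambda')/Z(\boldsymbol\lambda)$ and the right side has mean at most $1-x^2$. □

The convergence theorem follows by comparing the two bounds.

**Theorem 3.** *Let $T$ be any positive integer, possibly depending on the sampled scenarios, with $T\ge2R^2B/\gamma^2$. With probability at least $1-\delta$, the algorithm of Fig. 1 returns an $\varepsilon$-EFCE. In particular, this holds for $T=\max\{1,\lceil\bar T\rceil\}$, which is Theorem 2 of Dudík and Gordon [2009].*

*Proof.* Eq. (1) fails with probability at most $\delta/2$. Condition on scenarios for which it holds; this fixes $B$ and $T$. Given the past, each executed round violates Eq. (2) with probability at most $\delta/(2T)$. So with overall probability at least $1-\delta$ neither equation is ever violated, and we assume this from now on.

By Eq. (1), $|\tilde r_\phi|\le R$, and any returned distribution has true expected regrets below $2\gamma+\gamma=\varepsilon$. It remains to show that the algorithm returns. In a round that does not return, $2\gamma\le r^*\le R$, so $\gamma/R\le x<1$. Eq. (2) gives $\mathbb E_{q_{\boldsymbol\lambda}}[\tilde r_\phi]\ge r^*-\gamma=xR$, so Claim 2 applies. After $T$ such rounds we would have $\boldsymbol\lambda\ge\mathbf 0$ and

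$$e^{-B}\le Z(\boldsymbol\lambda)\le\bigl(1-\gamma^2/R^2\bigr)^{T/2}<e^{-T\gamma^2/(2R^2)}\le e^{-B},$$

a contradiction. The last assertion of the theorem follows from Claim 1(a). □

The proof is now complete. For a reader who grants that $\bar p^*$ exists, as the original statement does, even Claim 1(b) is unnecessary, and the theorem rests on Eqs. (3) and (4) alone.

The claim that Dudík and Gordon state without proof also follows, in its sharper form. For any sequence of updates from $\boldsymbol\lambda=\mathbf 0$ satisfying the hypotheses of Claim 2, multiplying the bounds gives $\sum_t-\frac12\ln(1-x_t^2)\le B$. For $0<\varepsilon<R$, the number of updates with $x_tR\ge\varepsilon$ is therefore at most $D(\bar p^*\parallel q_{\mathbf 0})\big/\bigl(-\frac12\ln(1-\varepsilon^2/R^2)\bigr)$.

The next two subsections give explicit parameters and derive the existence of $\bar p^*$. Neither is used above.

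### 3.1 SETTING THE PARAMETERS

Let $W$ bound the difference between the values of $\mathbf w\cdot\mathbf u$ at any two leaves. Then $q_{\mathbf 0}(s)\ge e^{-W}/|S|$, and Claim 1(b) gives $B\le\Gamma+W$. Thus

$$T=\bigl\lceil 2R^2(\Gamma+W)/\gamma^2\bigr\rceil$$

is a valid choice that is known before any sampling. For $\mathbf w=\mathbf 0$ we can take $W=0$, which recovers the linear dependence on sequence complexity.

For the sample sizes we follow Dudík and Gordon in using the inequality of Hoeffding [1963]: the mean of $m$ independent variables in $[-c,c]$ exceeds its expectation by $\gamma$ or more with probability at most $e^{-m\gamma^2/(2c^2)}$, and likewise for the lower tail. Let $c>0$ bound the absolute regret in every individual scenario. By the union bound, it suffices in Fig. 1 to take

$$M_{nat}=\Bigl\lceil\frac{2c^2}{\gamma^2}\ln\frac{4|S||\Phi|}{\delta}\Bigr\rceil,\qquad M=\Bigl\lceil\frac{2R^2}{\gamma^2}\ln\frac{4T|\Phi|}{\delta}\Bigr\rceil .$$

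Here $\ln|\Phi|=O(\Gamma)$ because $|\Phi|\le1+\Gamma|S|$.

If $r_{\max}$ itself bounds the regret in every scenario, we can take $c=r_{\max}$, and $|\tilde r_\phi|\le R$ holds automatically. The proof of Theorem 3 then uses only one side of each of Eqs. (1) and (2). Each 4 can therefore be replaced by 2, which gives the sample sizes of the original paper.

### 3.2 EXISTENCE OF EXACT EQUILIBRIA

The same two claims show that equilibria exist. The argument parallels the log-sum-exp proof of Gordan's theorem [Borwein and Lewis, 2000] and the multiplicative-weights proof of the minimax theorem [Freund and Schapire, 1999].

**Corollary 4.** *Every sampled game has an EFCE, and $\bar p^*$ is well defined.*

*Proof.* Let $R>0$ bound all $|\tilde r_\phi|$, and let $0<x<1$. By Claim 1(b), $\inf Z=e^{-B}>0$, so some $\boldsymbol\lambda\ge\mathbf 0$ has $\sqrt{1-x^2}\,Z(\boldsymbol\lambda)<\inf Z$. By Claim 2, every expected regret under this $q_{\boldsymbol\lambda}$ is below $xR$. Any limit point of these distributions as $x\to0$ is an EFCE. The EFCEs thus form a non-empty compact convex set, on which the continuous, strictly concave objective defining $\bar p^*$ has a unique maximizer. □

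The same proof, with $\mathbf u$ in place of $\tilde{\mathbf u}$, applies to the original game.

## 4 CONCLUSION

The algorithm of Dudík and Gordon converges because its partition function starts at one, shrinks by a fixed factor in each update, and cannot fall below $e^{-B}$. The proof of Theorem 3 uses only that a deviation maps one player's strategy set to itself, so it applies to every finite game and every family of such maps. Like the original theorem, it assumes independent draws from $q_{\boldsymbol\lambda}$. How quickly a Markov chain can supply those draws is a separate question that we leave open.
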